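# Tight Bounds for Differential Verification of Wide Random Networks, and a Domain That Beats Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential verification proves two similar neural networks (NNs) equivalent by bounding the differences of corresponding neurons. Its measured speedups range from none to several orders of magnitude. We determine its cost, up to polylogarithmic factors in the width $n$, in a random model. The first NN is a Gaussian ReLU network of fixed input dimension $d$ and depth $L$, the second adds Gaussian parameter noise of relative size $\eta$, and the property has slack polylogarithmically above $\max(\eta,n^{-1/2})$.

The lower bound covers every convex abstract domain that moves forward through the layers and relaxes one pair of corresponding neurons at a time, with arbitrary linear splits on the inputs or on such pairs. The Differential Zonotopes of Teuber et al. attain it with plain bisection. In this setting the gain from differential reasoning is at most polylogarithmic for Top-1 equivalence, however small $\eta>0$ is. For $\varepsilon$ equivalence it peaks at $\varepsilon=\eta n^{L/2}$, and its exponent decays geometrically with depth when $\varepsilon/\eta$ is a fixed power of $n$.

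We then give a sound domain outside this class whose cost bound, in the same model, has an exponent independent of depth. For $\eta=n^{-1/2}$, $\varepsilon=1$ and $L\ge2$ it needs polylogarithmically many subproblems, whereas every method in the class needs at least $n^{d/3-o(1)}$.

## 1 Introduction

When the weights of a trusted NN are changed slightly, one would like to prove that its behavior has barely changed. Differential verification [2,3] exploits the similarity of the two NNs by analyzing them in lock-step. Teuber, Kern, Janzen and Beckert [1] realized this idea with *Differential Zonotopes* and asked for which properties it pays off. Their experiments led to three hypotheses. First, no differential domain should help with Top-1 equivalence. Second, confidence-based equivalence should have a "sweet spot" of maximal speedup. Third, the loss of speedup in deeper NNs may come from the *wrapping effect*, the accumulation of relaxation errors.

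Such hypotheses cannot be settled by worst-case complexity, since $\varepsilon$ equivalence and Top-1 equivalence are both coNP-complete [1,7]. They call for matching upper and lower bounds on the size of proofs for typical pairs of NNs.

**Contribution.** We prove such bounds for wide Gaussian NNs with one output, fixed input dimension and fixed depth, perturbed by Gaussian noise. All bounds hold up to polylogarithmic factors, for properties with enough slack (Section 4).

- **(C1)** We determine the least number of subproblems needed for $\varepsilon$, Top-1 and confidence-based equivalence by forward convex analyses that relax single neurons, and by those that relax pairs of corresponding neurons. Input, neuron and relational splits are all allowed (Theorem 1).
- **(C2)** We show that Differential Zonotopes with uniform bisection are optimal in the second class (Theorem 1).
- **(C3)** For this model and these classes, we prove the Top-1 hypothesis, locate the sweet spot and quantify the loss with depth (Corollaries 1–3).
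- **(C4)** We show that the loss with depth is caused by the abstraction. A new domain, *sparse remainders*, achieves at every fixed depth the cost that pairwise domains achieve for one hidden layer (Theorem 2).

**Related Work.** Differential domains were introduced by Paulsen et al. [2,3]. Recent work extends Differential Zonotopes to global robustness [5] and branches on differences of neurons [6]. These works prove soundness and measure efficiency experimentally. We know of no earlier matching bounds on the cost of differential verification. Soltanalian [8] shows that parameter noise does not make exact verification easy for adversarially chosen NNs, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Our proof model adapts the convex relaxation barrier of Salman et al. [9], in the stronger multivariate form of Anderson et al. [10], to pairs of neurons. Shi et al. [11] showed that interval bounds grow by about $\sqrt n$ per layer at initialization. Deriving box counts from the order of a relaxation error is classical in global optimization [12]. Our treatment of splits borrows the smaller-subtree rule of Pudlák and Impagliazzo [13], and we count neurons near their kinks using random biases, as in [14].

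The new domain turns a proof device of Allen-Zhu, Li and Song [15] into a sound relational analysis: a perturbation of small Euclidean norm flips few neurons. Euclidean bounds are also used by SDP-CROWN [16] for a single NN.

**Overview.** Section 2 fixes the setting and Section 3 defines the class of proofs. Section 4 states the cost law and Section 5 draws its consequences. Section 6 presents the new domain. Full proofs are in Appendix A.

## 2 Background

We consider NNs $f:X\to\mathbb R$ on $X=[-1,1]^d$ with $L\ge1$ hidden layers of width $n$:
$$h^{(0)}=x,\qquad z^{(\ell)}=W^{(\ell)}h^{(\ell-1)}+b^{(\ell)},\qquad h^{(\ell)}=\mathrm{ReLU}(z^{(\ell)}),\qquad f=z^{(L+1)}.$$
Primes refer to the second NN $f'$. We call $(z_i^{(\ell)},z_i'^{(\ell)})$ a *pair*.

**Definition 1 (Gaussian Model).** The parameters of $f$ are independent centered Gaussians. Weights have variance $2/d$ in the first layer and $2/n$ in later layers, and biases have variance $1$. For $\eta\in(0,1]$, the parameters of $f'$ are $W'=W+\eta\tilde W$ and $b'=b+\eta\tilde b$, where $(\tilde W,\tilde b)$ is an independent copy of $(W,b)$.

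Throughout, $d$ and $L$ are fixed, $n$ is large, and $\eta$ may depend on $n$ arbitrarily. We write $a\lesssim b$ if $a\le b\log^Cn$ for a constant $C=C(d,L)$, and $a\approx b$ if $a\lesssim b\lesssim a$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\exp(-\Omega(\log^3n))$, uniformly in $\eta$.

**Equivalence Verification.** For classification we read $f$ as the logit difference of a binary classifier. Confidence at least $\delta\in[\frac12,1)$ then means $|f|\ge t:=\ln\frac{\delta}{1-\delta}$.

**Definition 2 (Equivalence Properties [1]).** A property holds if $(y,y')=(f(x),f'(x))$ is *bad* for no $x\in X$.

- For *$\varepsilon$ equivalence*, $(y,y')$ is bad if $|y-y'|\ge\varepsilon$.
- For *$\delta$-Top-1 equivalence*, it is bad if $y\ge t$ and $y'<0$, or if $y\le-t$ and $y'>0$.
- *Top-1 equivalence* is the case $t=0$.

We call $\varepsilon$, respectively $t$, the *tolerance*.

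**Zonotopes.** An affine form $z=c+\sum_kg_k\epsilon_k$ has generators $\epsilon_k\in[-1,1]$, radius $\|g\|_1$ and a range $[l,u]$. It is *negative* if $u\le0$, *positive* if $l\ge0$, and *unstable* otherwise. Affine layers act exactly on forms. In these three cases the ReLU transformer [4] returns $\hat z=0$, $\hat z=z$, and
$$\hat z=\lambda z+\mu(1+\epsilon_{\rm new}),\qquad \lambda=\frac u{u-l},\qquad \mu=\frac{u|l|}{2(u-l)}.$$
The *naive* analysis propagates vectors of forms $Z,Z'$ through the two NNs from a common input box.

Differential Zonotopes [1] add a vector $Z^\Delta$ of forms for the differences, initially $0$. An affine layer maps it to $WZ^\Delta+(W-W')Z'+b-b'$. At a ReLU layer, the difference form $\Delta$ of a pair with forms $z,z'$ is replaced as follows.

| Phases | New form $\hat\Delta$ |
|---|---|
| $z$ or $z'$ negative | $\hat z-\hat z'$ |
| both positive | $\Delta$ |
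| $z$ unstable, $z'$ positive | $\Delta-(1-\lambda)z+\mu(1+\epsilon_{\rm new})$ |
| $z$ positive, $z'$ unstable | $\Delta+(1-\lambda')z'-\mu'(1+\epsilon_{\rm new})$ |
| both unstable | $\lambda^\Delta\Delta+c^\Delta+\frac12\max\lvert\Delta\rvert\,\epsilon_{\rm new}$ |

We will not need the values of the constants $\lambda^\Delta\in[0,1]$ and $c^\Delta$. The transformers are sound [1, Section 4]: if the old generator values represent $z$, $z'$ and $z-z'$, then the fresh ones can be chosen to represent the two activations and their difference.

A box is accepted if the output forms admit no bad pair. This is checked by interval bounds or by the LP of [1]. *Uniform bisection* starts from $X$ and replaces each rejected box by its $2^d$ subboxes of half the radius (half side length). The boxes that can arise, and their radii, are called *dyadic*.

## 3 Proofs of Equivalence

To bound all domains of a given kind at once, we define the most precise one and ignore its running time.

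A *splitting tree* is a finite binary tree. Each inner node carries an affine function $s$, either of the input or of one hidden pair. Its two children receive the constraints $s\ge0$ and $s\le0$. This includes input splitting, neuron splitting and splitting on differences.

A *state* at layer $\ell$ assigns values to the input and to the activations of both NNs below layer $\ell$. These values need not come from an execution. Each pair $p_i=(z_i,z_i')$ of layer $\ell$ is an affine function of the state.

**Definition 3 (Differential and Separate Proofs).** Fix a leaf of a splitting tree. Let $A_1$ be the set of $x\in X$ that satisfy its constraints on the input and on layer 1. Given the set $A_\ell$ of states at layer $\ell$, put
$$G_i=\mathrm{conv}\{(\sigma,\mathrm{ReLU}(p_i(\sigma))):\sigma\in A_\ell\}.$$
Let $A_{\ell+1}$ consist of all $(\sigma,h,h')$ that satisfy $(\sigma,h_i,h_i')\in G_i$ for every $i$, and the leaf's constraints on layer $\ell+1$. The tree is a *differential proof* if at no leaf a state of $A_{L+1}$ has a bad output pair.

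*Separate proofs* are defined in the same way, except that one convex hull is taken for $(\sigma,h_i)$ and another for $(\sigma,h_i')$.

Thus a differential proof may use every linear inequality that is valid on $A_\ell$ and relates the two activations of one pair to all earlier variables. Separate proofs model single-neuron relaxations of the product NN.

For $*\in\{\mathrm{sep},\Delta\}$, let $N_*$ be the least number of leaves of a separate, respectively differential, proof. Let $N_*^{\rm zono}$ be the number of leaves of uniform bisection with naive, respectively Differential, Zonotopes. The zonotope analyses belong to our classes (proof in Appendix A.1):

**Lemma 1 (Zonotopes Yield Proofs).** For all $f,f'$ and both values of $*$, we have $N_*\le N_*^{\rm zono}$.

## 4 The Cost of Equivalence Verification

Suppose the pre-activations of a layer are known up to $\pm r$. Then about $n\min(r,1)$ neurons are unstable. Each contributes an error of order $r$ through a weight of order $n^{-1/2}$. This suggests the map
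$$T(r)=\sqrt n\;r\min(r,1).$$
Let $E=T^L$ be its $L$-fold iterate. For a box of radius $\rho\le1$, define the errors
$$E_{\rm sep}(\rho)=E(\rho),\qquad E_\Delta(\rho)=\min(1,\eta/\rho)\,E(\rho).$$
The *critical radius* $\rho_*(s)$ is the largest $\rho\in[0,1]$ with $E_*(\rho)\le s$. For example, if $\varepsilon\le\eta\sqrt n$, then
$$\rho_{\rm sep}(\varepsilon)=\frac{(\varepsilon\sqrt n)^{1/2^L}}{\sqrt n},\qquad \rho_\Delta(\varepsilon)=\max\Big(\rho_{\rm sep}(\varepsilon),\ \frac{(\varepsilon/\eta)^{1/(2^L-1)}}{\sqrt n}\Big).$$

Let $V(s)$ be the fraction of $X$ on which $|f|\le s$. The *slack* $\tau$ of a query is $\varepsilon$ for $\varepsilon$ equivalence, and $\max(t,\min_X|f|)$ for $\delta$-Top-1 equivalence. A query is *admissible* if
$$\tau\ge\max(\eta,n^{-1/2})\log^{C_0}n,$$
where $C_0=C_0(d,L)$ is a sufficiently large constant. The true difference $f-f'$ is of order $\eta$, so some condition of this kind is needed for the property to hold.

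**Theorem 1 (Cost Law).** In the Gaussian model, w.o.p. every admissible query holds and satisfies, for $*\in\{\mathrm{sep},\Delta\}$,
$$N_*\approx N_*^{\rm zono}\approx\begin{cases}\rho_*(\varepsilon)^{-d}&\text{for $\varepsilon$ equivalence,}\\[4pt] 1+\sup\{V(E(\rho))\,\rho^{-d}:\ \rho_*(t)\le\rho\le1,\ \rho>0\}&\text{for $\delta$-Top-1 equivalence.}\end{cases}$$

In this model, therefore, neither a tighter transformer for pairs nor a better branching heuristic improves on Differential Zonotopes by more than a polylogarithmic factor. The theorem follows from two lemmas (Appendices A.2–A.4).

**Lemma 2 (Precision of Zonotopes).** In the Gaussian model, w.o.p. the following holds for every dyadic box with center $x_0$ and radius $\rho\ge n^{-1/2}$. Every output pair $(y,y')$ admitted by the zonotope analysis of type $*$ satisfies
$$|y-f(x_0)|\lesssim E(\rho),\qquad |y-y'|\lesssim\eta+E_*(\rho).$$

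**Lemma 3 (Spurious Outputs).** There is a constant $c=c(d,L)$ such that, in the Gaussian model, w.o.p. the following holds for every dyadic $\rho\ge n^{-1/2}\log^{2c}n$, both values of $*$, and some $\theta\gtrsim E(\rho)$. Put $\gamma=E_*(\rho)/E(\rho)$.

Given any splitting tree with at most $n^d$ leaves, the centers of the dyadic boxes of radius $\rho$ can be assigned to leaves with this property: if a center $x$ shares its leaf with another center, then the outputs of $A_{L+1}$ at that leaf include every $(y,y')$ with
$$|y-f(x)|\le\theta,\qquad |(y-y')-(f(x)-f'(x))|\le\gamma\theta.$$

*Proof Sketch.* A leaf with two centers contains a segment of inputs. The neurons whose kinks cross this segment are relaxed independently. Together they can move any one pair of the next layer far while barely moving the others. Many pairs of that layer thereby become unstable, and the argument repeats. Splits on hidden pairs cannot prevent this. Whenever a split cuts into the range that we need, we can satisfy the side with the smaller subtree, and this happens only logarithmically often.

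## 5 When Differential Verification Pays Off

This section concerns the Gaussian model. Write $S=N_{\rm sep}/N_\Delta\ge1$ for the speedup. Proofs are in Appendix A.5.

**Top-1 Equivalence.** Teuber et al. argue informally that a bound on the difference is useless when both NNs face the same threshold. For our class of proofs this holds even if the NNs are arbitrarily close.

**Corollary 1 (No Gain for Top-1).** Let $0<\eta\le\log^{-C_0-1}n$. The NNs are Top-1 equivalent with probability $\Omega(1)$. With probability $1-O(1/\log n)$, either they are not Top-1 equivalent, or
$$N_\Delta\approx N_{\rm sep}\approx n^{\frac d2(1-2^{-L})}.$$
In contrast, if $\eta\le n^{-L/2}$ and $\delta>\frac12$ is fixed, then w.o.p. $\delta$-Top-1 equivalence has $N_{\rm sep}\approx n^{\frac d2(1-2^{-L})}$ but $N_\Delta\approx1$.

**The Sweet Spot.** For $s>0$ put $\Gamma(s)=(\rho_\Delta(s)/\rho_{\rm sep}(s))^d$.

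**Corollary 2 (Speedup by Tolerance).** The function $\Gamma$ equals $1$ up to $s=E(\eta)$, increases up to $s=\eta n^{L/2}$, then decreases, and equals $1$ from $s=n^{L/2}$ on. W.o.p., admissible queries satisfy:

1. $S\approx\Gamma(\varepsilon)$ for $\varepsilon$ equivalence;
2. $S\lesssim\Gamma(t)$ for $\delta$-Top-1 equivalence with $t>0$, and $S\approx\Gamma(t)$ if $t\ge1$.

Hence for $\eta\ge n^{-L/2}$ the speedup is largest, up to polylogarithmic factors, at the confidence with $\ln\frac\delta{1-\delta}=\eta n^{L/2}$. This confirms the shape conjectured in [1]. The location depends on the NNs and need not lie in the range $(0.5,0.9]$ suggested there by experiments. If $\eta$ exceeds $n^{-L/2}$ by a power of $n$, it lies above every confidence that $f$ attains.

**Depth.** For a fixed power $\varepsilon/\eta$ of $n$, the following bound on the exponent of the speedup halves with each further layer.

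**Corollary 3 (Loss with Depth).** Let $1\le j\le L$ be an integer. W.o.p., every admissible $\varepsilon$ equivalence query with $\varepsilon\le\eta n^{j/2}$ satisfies
$$S\lesssim n^{d\,2^{j-L-1}},\qquad N_\Delta\gtrsim n^{d/2-d\,2^{j-L-1}}.$$

## 6 Equivalence Analysis via Sparse Remainders

The spurious states of Lemma 3 can move *any one* neuron far. A real execution cannot move *many* neurons far at once, but a pairwise relaxation cannot use this fact. We record it through a Euclidean bound on the linearization error and a bound on the number of flipped neurons.

Fix a box $Q$ with center $x_0$ and radius $\rho>0$. Let $D^{(\ell)}$ be the diagonal 0/1 activation pattern of $f$ at $x_0$. Replacing the ReLU layers by these *same* matrices in both NNs gives two affine *frozen* NNs. Let $a^{(\ell)},a'^{(\ell)}$ be their pre-activations, and let $g^{(\ell)},g'^{(\ell)}$ be the gradients of their outputs with respect to the activations of layer $\ell$.

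Let $\omega$ bound the spectral norms of $W^{(\ell)}$ and $W'^{(\ell)}$ for $2\le\ell\le L$, and let $\omega_\Delta$ bound those of $W^{(\ell)}-W'^{(\ell)}$. These two numbers are computed once.

**Algorithm 1 (Sparse Remainders for $f,f'$ on $Q$).** Set $R=R_\Delta=B=B_\Delta=0$. For $\ell=1,\dots,L$, omitting the superscript $\ell$:

1. Let $s$ be the maximum of $\rho$, $\|a(x)-z(x_0)\|_\infty$ and $\|a'(x)-z(x_0)\|_\infty$ over $x\in Q$. Let $q=\max_{x\in Q}\|a(x)-a'(x)\|_\infty$.
2. Bound the number of flips by $k=\#\{i:|z_i(x_0)|\le2s\}+2R^2/s^2$.
3. Put $F=s\sqrt k+R$ and $F_\Delta=q\sqrt k+R_\Delta$.
4. Add $\sqrt k\,\|g\|_\infty F$ to $B$. Add $\sqrt k\,(\|g\|_\infty F_\Delta+\|g-g'\|_\infty F)$ to $B_\Delta$.
5. If $\ell<L$, set $R_\Delta\leftarrow\omega(R_\Delta+F_\Delta)+\omega_\Delta(R+F)$ and then $R\leftarrow\omega(R+F)$.

A run takes $O(dLn^2)$ arithmetic operations. Its soundness does not depend on the random model (proofs in Appendix A.6):

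**Lemma 4 (Soundness).** For all NNs $f,f'$ of the form in Section 2 and all $x\in Q$,
$$|f(x)-a^{(L+1)}(x)|\le B,\qquad |(f-f')(x)-(a^{(L+1)}-a'^{(L+1)})(x)|\le B_\Delta.$$

The verifier runs Algorithm 1 on $(f,f)$, on $(f',f')$ and on $(f,f')$. This gives intervals for $f$, $f'$ and $f-f'$. It accepts $Q$ if no bad pair is compatible with all three.

**Theorem 2 (Depth-Independent Exponent).** In the Gaussian model, w.o.p. uniform bisection with this verifier proves every admissible query. Up to a polylogarithmic factor, its number of leaves is at most the expression in Theorem 1 for $*=\Delta$, with $E=T^L$ replaced by $T$ throughout.

For $\varepsilon$ equivalence this is $\rho^{-d}$, where $\rho\le1$ is largest with $\sqrt n\,\rho\min(\rho,\eta)\le\varepsilon$. Table 1 compares the three costs. For Top-1 equivalence as in Corollary 1, the new domain needs $\lesssim n^{d/4}$ leaves. That gain comes from its bounds on the individual NNs.

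*Table 1. The exponent $\alpha$ in the cost $n^{\alpha d+o(1)}$, for $\eta=n^{-1/2}$ and $\varepsilon=1$.*

| Hidden layers $L$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Best separate proof; naive zonotopes | 1/4 | 3/8 | 7/16 | 15/32 |
| Best differential proof; Differential Zonotopes | 0 | 1/3 | 3/7 | 7/15 |
| Sparse remainders | 0 | 0 | 0 | 0 |

**Limitations.** The cost bounds concern random NNs with one output and independent noise. We prove no cost bound for trained or pruned NNs. The polylogarithmic factors grow quickly with $d$ and $L$, so the bounds do not predict running times at small widths, and we have not implemented Algorithm 1. The lower bound does not cover joint relaxations of several pairs [17], or the use of constraints on later layers to recompute the relaxations of earlier ones.

## 7 Conclusion

For wide Gaussian NNs, forward convex reasoning about pairs of neurons multiplies the relaxation error on a box of radius $\rho$ by $\min(1,\eta/\rho)$, and it cannot do substantially better. This law yields all three phenomena observed in [1]. The loss with depth can be removed by bounding how many neurons flip simultaneously.

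**Future Work.** It remains to test sparse remainders on trained NNs, and to decide whether any efficient domain has a smaller exponent.

## Appendix A. Proofs

An intersection of $\exp(O(\log^2n))$ events that hold w.o.p. uniformly again holds w.o.p. We use four standard facts [18], each of which holds w.o.p.

- **(F1)** All first-layer weights and all biases are $\lesssim1$ in absolute value. If $v\in\mathbb R^n$ depends only on layers $1,\dots,\ell$, then $\|W^{(\ell+1)}v\|_\infty$ and $\|\tilde W^{(\ell+1)}v\|_\infty$ are $\lesssim\|v\|_2/\sqrt n\le\|v\|_\infty$. This is the Gaussian tail bound at $\log^2n$ standard deviations.
- **(F2)** For fixed $x,\tilde x\in X$, every layer satisfies $\|z(x)\|_\infty\lesssim1$, $\|z(x)-z'(x)\|_\infty\lesssim\eta$ and $\|z(x)-z(\tilde x)\|_\infty\lesssim\|x-\tilde x\|_2$. This follows from (F1) by induction, since ReLU is 1-Lipschitz. The same induction applies to the frozen NNs.
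- **(F3)** For fixed $x$ and $s\ge n^{-1/2}/100$, each hidden layer has $\approx n\min(s,1)$ indices $i$ with $|z_i(x)|\le s$. The same holds for $z'$, and among the odd or the even indices. Indeed, given the earlier layers, the $z_i(x)$ are independent centered Gaussians of variance $\approx1$, and Chernoff's bound applies.
- **(F4)** The spectral norms of $W^{(\ell)}$ and $\tilde W^{(\ell)}$ are $O(1)$ for $\ell\ge2$, and $O(\sqrt n)$ for $\ell=1$.

The definitions give $T(r)\ge r$ for $r\ge n^{-1/2}$, and $E(n^{-1/2})=n^{-1/2}$. For $P\ge1$ and $P\rho\le1$, they give
$$P^2E(\rho)\le E(P\rho)\le P^{2^L}E(\rho),\qquad E_*(P\rho)\ge P\,E_*(\rho).\tag{1}$$

### A.1 Proof of Lemma 1

Fix a box. We show by induction on $\ell$ that there is an affine map from $A_\ell$ to generator values in $[-1,1]$ under which the forms of layer $\ell$ evaluate to $z$, $z'$ and $z-z'$. This is clear for $\ell=1$, and affine layers preserve it.

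Consider pair $i$ at a ReLU layer. Requiring the three new forms to equal $h_i$, $h_i'$ and $h_i-h_i'$ determines each fresh generator as an affine function of $(\sigma,h_i,h_i')$. A generator with coefficient $0$ is set to $0$. The set on which the three equations hold, with fresh values in $[-1,1]$, is convex. By soundness it contains the graph of ReLU over $A_\ell$, hence also $G_i$. Different pairs use different fresh generators, which completes the induction.

Thus every output of $A_{L+1}$ is admitted by the zonotopes. For the naive analysis, apply the argument to each neuron on its own. ∎

### A.2 Proof of Lemma 2

There are polynomially many boxes and generators, so we may fix the box. Put $r_1=\rho$, $r_{\ell+1}=T(r_\ell)\ge r_\ell$ and $\gamma=\min(1,\eta/\rho)\ge\eta$. For a matrix, let $\|\cdot\|_{[p]}$ be the sum of the $\ell_p$ norms of its columns. For a vector of forms we apply this to the generator matrix. Every row has $\ell_1$ norm at most $\|\cdot\|_{[\infty]}$.

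The table for $\hat\Delta$ uses the individual ranges, so we must also show that these are close in the two NNs. Give each neuron a generator column, which is zero if the neuron is stable, and match the columns of corresponding neurons. Let $Y$ be the difference of the matrices of $Z$ and $Z'$ under this matching, with the difference of the centers as one more column.

We prove that the pre-activation forms of layer $\ell$ satisfy
$$\|Z\|_{[\infty]},\ \|Z'\|_{[\infty]}\lesssim r_\ell,\qquad \|Z^\Delta\|_{[\infty]}\lesssim\gamma r_\ell,\qquad \|Y\|_{[\infty]}\lesssim\gamma r_\ell\ \text{ if }\gamma<1.\tag{2}$$
For $\ell=1$ this follows from (F1), because $\eta=\gamma\rho$ when $\gamma<1$.

*Critical rows.* Call row $i$ *critical* if one of its two forms is unstable, or if $\gamma<1$ and the two forms have different phases. The forms contain the true values at $x_0$. By (2) and (F2), a critical row therefore has $|z_i(x_0)|\lesssim r_\ell$ or $|z_i'(x_0)|\lesssim r_\ell$. By (F3), there are $\lesssim n\min(r_\ell,1)$ critical rows.

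Suppose that the noncritical rows of a matrix $H$ have $\|\cdot\|_{[\infty]}\lesssim\alpha$, and that each critical row has $\ell_1$ norm $\lesssim\alpha$. Splitting each column into its two parts gives
$$\|H\|_{[2]}\lesssim\big(\sqrt n+n\min(r_\ell,1)\big)\alpha\lesssim\sqrt n\,\alpha\,r_{\ell+1}/r_\ell.\tag{3}$$

*ReLU layer.* The transformer at most doubles a radius. So (3) applies to $\hat Z$ and $\hat Z'$ with $\alpha=r_\ell$.

Next let $\gamma<1$ and consider $\hat Y$. Noncritical rows of $Y$ are kept or set to zero. For critical rows, we use that the transformer is Lipschitz in the $\ell_1$ norm of a row $(c,g)$, with an absolute constant. To see this, put $r=\|g\|_1$ and $\beta=c/r$. On unstable forms the transformer is
$$(c,g)\mapsto(\lambda c+\mu,\ \lambda g,\ \mu),\qquad \lambda=\frac{1+\beta}2,\qquad \mu=\frac{r(1-\beta^2)}4.$$
Here $|d\beta|\le(|dc|+|dr|)/r$, and $d\beta$ is multiplied only by terms of norm $O(r)$. On each stable region the transformer is linear, and it is continuous everywhere. Hence (3) applies to $\hat Y$ with $\alpha=\gamma r_\ell$.

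We claim that (3) also applies to $\hat Z^\Delta$ with $\alpha=\gamma r_\ell$.

- *Noncritical rows.* If $\gamma<1$, they are rows of $Z^\Delta$ or zero. If $\gamma=1$, they may also be rows of $Z$ or $-Z'$. In both cases (2) suffices.
- *Both forms unstable.* The true difference at $x_0$ is $\lesssim\min(\eta,r_\ell)\le\gamma r_\ell$, and it lies in the range of $\Delta$. Hence $\max|\Delta|\lesssim\gamma r_\ell$, which bounds the radius of $\hat\Delta$.
- *Other critical rows, $\gamma=1$.* The table shows that the radius is $\lesssim r_\ell$.
- *Other critical rows, $\gamma<1$.* The bound on $Y$ gives $|u-u'|,|l-l'|\lesssim\gamma r_\ell$. If $z'$ is negative, then $\hat\Delta=\hat z$ has radius at most $u\le u-u'$. If $z$ is unstable and $z'$ is positive, the radius of $\Delta$ grows by at most $|l|\le l'-l$. The remaining cases are symmetric.

*Affine layer.* All columns so far depend only on layers $1,\dots,\ell$. By (F1) and (3), the next forms $Z,Z'$ have $\|\cdot\|_{[\infty]}\lesssim r_{\ell+1}$.

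The next $Z^\Delta$ has generator matrix $W\hat Z^\Delta-\eta\tilde W\hat Z'$. Its norm is $\lesssim(\gamma+\eta)r_{\ell+1}\lesssim\gamma r_{\ell+1}$. The same computation applies to $Y$, where the center of $\hat Z'$ and the bias add $\lesssim\eta(1+r_\ell)\lesssim\gamma r_{\ell+1}$.

This proves (2). The lemma is the case $\ell=L+1$, combined with soundness and $|f(x_0)-f'(x_0)|\lesssim\eta$. ∎

Apply Lemma 2 at the smallest dyadic radius that is at least $n^{-1/2}$, and (F2) to all pairs of centers. This shows that, w.o.p.,
$$\max_X|f|\lesssim1,\qquad |f-f(x_0)|\lesssim\rho\ \text{ on every dyadic box of radius }\rho\ge n^{-1/2}.\tag{4}$$

### A.3 Proof of Lemma 3

Here $\gamma=1$ for separate proofs and $\gamma=\min(1,\eta/\rho)$ for differential proofs. In both cases $\eta\le\gamma$.

For $e=(a,a')\in\mathbb R^2$, define the *scaled coordinates* $\check e=(a,(a-a')/\gamma)$ and the norm $|e|_\gamma=\|\check e\|_\infty$. Its unit ball $U$ is a parallelogram. Put
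$$\theta_1=\rho,\qquad \theta_{\ell+1}=T(\theta_\ell)/\log^cn.$$
The assumption on $\rho$ gives $\theta_{\ell+1}\ge\theta_\ell\log^cn$. The implicit constants in Steps 2–5 do not depend on $c$, which we choose large compared with them. We prove the lemma with $\theta=\theta_{L+1}\gtrsim E(\rho)$.

**Step 1: Assigning centers to leaves.** Fix a center $x$. For a pair $i$ in a layer $\ell\ge2$, let $p_i^x$ be its true value at $x$, and put $U_i=p_i^x+\theta_\ell U$. Walk down the tree as follows.

- At a split on the input or on layer 1, take a side that contains $x$.
- At a split on a pair that has been *pinned*, take a side that contains its pinned value.
- At a split on any other pair $i$, consider a child with at most half of the leaves below the node. If its half-plane contains a corner of $U_i$, pin $i$ to that corner and take this child. Otherwise the other half-plane contains $U_i$, and we take the other child.

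At most $K=d\log_2n$ pairs are pinned. The constraints of the final leaf hold at the pinned value of each pinned pair, and on all of $U_i$ for every other pair in layers $\ell\ge2$.

Suppose another center $\tilde x$ reaches the same leaf. By convexity, $A_1$ then contains the segment from $x$ to $x+\rho\nu$, where $\nu=(\tilde x-x)/\|\tilde x-x\|_2$.

Definition 3 makes sense for arbitrary convex constraints and is monotone in them. We may therefore replace the leaf's constraints by stronger ones: the input lies in this segment, pinned pairs equal their corners, and every other pair in layers $2,\dots,L$ lies in its $U_i$.

There are only $\exp(O(\log^2n))$ choices of $\rho$, $x$, $\tilde x$, the pinned indices and the labels of their corners. So it suffices to fix one choice *before drawing the parameters*, and to show that w.o.p. the output set contains $(f(x),f'(x))+\theta_{L+1}U$.

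**Step 2: The invariant.** The *fiber* of pair $j$ over a state $\sigma$ is the convex set of values $(h_j,h_j')$ that its hull constraints allow. If two states of $A_\ell$ have midpoint $\sigma$ and give pair $j$ the values $p_j(\sigma)\pm v$, then the fiber contains
$$\tfrac12\big(\mathrm{ReLU}(p_j(\sigma)+v)+\mathrm{ReLU}(p_j(\sigma)-v)\big).\tag{5}$$

For each $\ell\le L$ we construct a state $\sigma\in A_\ell$, disjoint index sets $J_1,J_2$ of equal size $m\gtrsim n\min(\theta_\ell,1)$, and vectors $\bar h_j,e_j\in\mathbb R^2$, with $e_j=0$ outside $J=J_1\cup J_2$. They depend only on layers $1,\dots,\ell$ and satisfy:

- **(I1)** The fiber of pair $j$ over $\sigma$ contains $\bar h_j+[-1,1]\,e_j$.
- **(I2)** $|\bar h_j-\mathrm{ReLU}(p_j^x)|_\gamma\lesssim\theta_\ell$ and $|e_j|_\gamma\lesssim\theta_\ell$.
- **(I3)** $|\det(\check e_j,\check e_k)|\gtrsim\theta_\ell^2$ for all $j\in J_1$ and $k\in J_2$.

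For (I2) we will use the following implication:
$$|p-p_j^x|_\gamma\lesssim\theta_\ell\quad\Longrightarrow\quad|\mathrm{ReLU}(p)-\mathrm{ReLU}(p_j^x)|_\gamma\lesssim\theta_\ell.\tag{6}$$
For $\gamma=1$, and for the first scaled coordinate, this is the Lipschitz property. For $\gamma<1$, the two entries of $p_j^x$ differ by $\lesssim\eta=\gamma\rho\le\gamma\theta_\ell$, by (F2). Hence the entries of $p$ also differ by $\lesssim\gamma\theta_\ell$, and ReLU increases neither difference.

**Step 3: The first layer.** Let $\sigma=x+\rho\nu/2$. Consider a pair with weight row $w$ and noise row $\tilde w$. Write $(p,p')$ for its value at $\sigma$, and $(p,p')\pm(v,v')$ for its values at the ends of the segment.

With probability $\Omega(1)$, we have $\|w\|_2,\|\tilde w\|_2\le10$, $\langle w,\nu\rangle\in[6,8]$ and $|\langle\tilde w,\nu\rangle|\le1$. Then $v\in[3\rho,4\rho]$ and $|v'-v|\le\eta\rho/2$. Given such weights, the biases make $p$ and $(p'-p)/\eta$ independent Gaussians with variance $1$ and bounded means. So each of the following disjoint events has probability $\Omega(\rho)$:
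$$p\in[0,\rho],\ \ p'-p\in[\eta,2\eta];\qquad\qquad p'\in[0,\rho],\ \ p-p'\in[\eta,2\eta].$$
By Chernoff's bound, w.o.p. there are sets $J_1,J_2$ of $m=\Omega(n\rho)$ pairs of these two kinds.

For $j\in J$, put
$$e_j=(a_j,a_j')=\tfrac14\big((v-p)_+,\ (v'-p')_+\big).$$
For all $j$, put $\bar h_j=\mathrm{ReLU}(p_j(\sigma))+e_j$. For $j\in J$ the point (5) equals $\mathrm{ReLU}(p_j(\sigma))+2e_j$, so (I1) holds.

For $j\in J_1$, we have $a_j=\Theta(\rho)$ and $a_j-a_j'=\Theta(\min(\rho,\eta))$, both positive. For $k\in J_2$, the same holds with $a_k$ and $a_k'$ exchanged. Hence
$$\det(e_j,e_k)=a_j(a_k'-a_k)+a_k(a_j-a_j')=\Omega(\rho\min(\rho,\eta)).$$
For differential proofs $\min(\rho,\eta)=\gamma\rho$, and scaling divides absolute determinants by $\gamma$. This gives (I3), and (I2) follows with (6).

For separate proofs each fiber is a product of intervals. There we use $e_j=(a_j,0)$ on $J_1$ and $e_k=(0,a_k')$ on $J_2$ instead, and (I1)–(I3) follow with $\gamma=1$.

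**Step 4: Steering the next layer.** Assume the invariant at layer $\ell$. In Steps 4 and 5, write $\theta=\theta_\ell$ and $\theta^+=\theta_{\ell+1}$.

By (I1), for every $\xi\in[-1,1]^J$ the state $\sigma(\xi)=(\sigma,(\bar h_j+\xi_je_j)_j)$ satisfies all hull constraints. Let $p_i(\xi)$ be the value that it gives pair $i$ of layer $\ell+1$. By (I2), (F1) and $\eta\le\gamma$, we have $|p_i(0)-p_i^x|_\gamma\lesssim\theta$. This is at most $\theta^+/200$.

In scaled coordinates, $p_i(\xi)-p_i(0)$ equals $M_i\xi$, where column $j$ of the $2\times2m$ matrix $M_i$ is
$$W_{ij}\,\check e_j-(\eta/\gamma)\,\tilde W_{ij}\,a_j'\,(0,1)^\top,\qquad e_j=(a_j,a_j').$$
Given the earlier layers, all these columns are independent centered Gaussian vectors. Their entries have standard deviation $\lesssim\theta/\sqrt n$, and w.o.p. the entries obey such a bound too.

The matrix $\Sigma=\mathbb E\,M_iM_i^\top$ dominates $\frac2n\sum_j\check e_j\check e_j^\top$. Match $J_1$ with $J_2$. By (I2) and (I3), each matched sum $\check e_j\check e_j^\top+\check e_k\check e_k^\top$ has determinant $\gtrsim\theta^4$ and trace $\lesssim\theta^2$. Therefore $\lambda_{\min}(\Sigma)\gtrsim m\theta^2/n$. By Bernstein's inequality, w.o.p., for all $i\ne i'$,
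$$\|M_iM_i^\top-\Sigma\|\lesssim\sqrt m\,\theta^2/n,\qquad \|M_iM_{i'}^\top\|\lesssim\sqrt m\,\theta^2/n.$$

Let $I$ be any set of at most $K+1$ pairs, and let $M_I$ stack their matrices. Since $m\gtrsim\sqrt n$ and $K\lesssim1$, the smallest eigenvalue of $M_IM_I^\top$ is $\gtrsim m\theta^2/n$. Given displacements $(v_i)_{i\in I}$ with $|v_i|_\gamma\le2\theta^+$, put
$$\xi=M_I^\top(M_IM_I^\top)^{-1}(\check v_i)_{i\in I}.$$
This moves each pair $i\in I$ by exactly $v_i$. The preceding estimates give
$$\|\xi\|_\infty\lesssim\frac{\sqrt n\,\theta^+}{m\theta}\lesssim\frac{\theta^+}{T(\theta)},\qquad \|M_i\xi\|_\infty\lesssim\frac{\theta^+}{\sqrt m}\quad(i\notin I).$$
For large $c$ and $n$, therefore, $\|\xi\|_\infty\le\frac12$, and every pair outside $I$ moves by at most $\theta^+/200$.

If $\ell=L$, we can thus steer the output pair to any point of $(f(x),f'(x))+\theta^+U$, and the proof is complete.

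**Step 5: Restoring the invariant.** Let $\ell<L$. Choose $\xi^0$ that steers the pinned pairs of layer $\ell+1$ to their corners. Every unpinned pair is then within $\theta^+/100$ of its true value. So $\sigma^+=\sigma(\xi^0)$ lies in $A_{\ell+1}$.

For an unpinned $j$ and $|v|_\gamma\le\theta^+/2$, choose $\xi$ that moves pair $j$ by $v$ and the pinned pairs by $0$. Both states $\sigma(\xi^0\pm\xi)$ lie in $A_{\ell+1}$. Hence the fiber of $j$ over $\sigma^+$ contains (5) for every such $v$. Write $p_j(\sigma^+)=(p,p')$.

*Case $\gamma<1$.* Suppose $|z_j(x)|\le\theta^+/100$. Since $|z_j(x)-z_j'(x)|\lesssim\eta\le\theta$, we get $|p|,|p'|\le\theta^+/25$. Every $v\in\frac{\theta^+}4(1,1)+\frac{\theta^+}{16}U$ has both entries at least $\theta^+/8$, so (5) equals $\frac12((p,p')+v)$. The fiber therefore contains a translate of $\frac{\theta^+}{32}U$. Put such an index into $J_1$ with $\check e_j=\frac{\theta^+}{32}(1,0)$ if it is odd, and into $J_2$ with $\check e_j=\frac{\theta^+}{32}(0,1)$ if it is even.

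*Case $\gamma=1$.* If $j$ is odd and $|z_j(x)|\le\theta^+/100$, use $v=(s,0)$ with $\theta^+/8\le s\le\theta^+/2$. Then (5) equals $(\frac{p+s}2,\mathrm{ReLU}(p'))$. Put $j$ into $J_1$ with $e_j=\frac{\theta^+}{32}(1,0)$. Symmetrically, if $j$ is even and $|z_j'(x)|\le\theta^+/100$, put $j$ into $J_2$ with $e_j=\frac{\theta^+}{32}(0,1)$.

In both cases, (F3) provides $\gtrsim n\min(\theta^+,1)$ unpinned indices for each set. We trim the sets to equal size. For $j\in J$, let $\bar h_j$ be the center of the parallelogram or segment just found. For all other $j$, let $\bar h_j=\mathrm{ReLU}(p_j(\sigma^+))$.

Now (I1) and (I3) hold by construction. Each $\bar h_j$ is an average of ReLU values at points of $U_j$, so (I2) follows from (6). ∎

### A.4 Proof of Theorem 1

By Lemma 1, it suffices to bound $N_*^{\rm zono}$ from above and $N_*$ from below. Let $s$ be the tolerance and $\rho_*=\rho_*(s)$. Let $P$ be a sufficiently large power of $\log n$, independent of $C_0$.

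**Upper bound.** Suppose a box of radius $\rho\ge n^{-1/2}$ is rejected. A bad pair has $|y-y'|\ge s$, so Lemma 2 gives $s\lesssim\eta+E_*(\rho)$. For $\delta$-Top-1 equivalence, $0$ lies between $y$ and $y'$, so also $|f|\lesssim\eta+E(\rho)$ on the whole box.

In both cases $\tau\lesssim\eta+E(\rho)$. For large $C_0$, admissibility forces $E(\rho)\ge\eta$ and $\rho\ge2n^{-1/2}$. So bisection never leaves the range of Lemma 2 and terminates. In particular, the property holds.

From $E(\rho)\ge\max(\eta,\rho)$ we get $E_*(\rho)\ge\eta$. A rejected box therefore satisfies $s\le PE_*(\rho)$. For $\delta$-Top-1 equivalence, it also satisfies $|f|\le PE(\rho)$ throughout.

If $P\rho>1$, there are at most $P^d$ boxes of radius $\rho$. Otherwise (1) gives $P\rho\ge\rho_*$. The number of rejected boxes of radius $\rho$ is then at most $P^d\rho_*^{-d}$. For $\delta$-Top-1 equivalence, it is at most
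$$V(PE(\rho))\,\rho^{-d}\le P^d\,V(E(P\rho))\,(P\rho)^{-d}.$$
There are $O(\log n)$ radii, and each rejected box has $2^d$ children. Summing proves the upper bound.

**Lower bound.** Fix $\rho_0\in[\rho_*,1]$. For $\varepsilon$ equivalence take $\rho_0=\rho_*$. For $\delta$-Top-1 equivalence take any $\rho_0>0$ in this range with $V(E(\rho_0))>0$.

If $2P\rho_0>1$, the bound to be proved is polylogarithmic and hence trivial. Otherwise $E_*(\rho_0)\ge s$ and $E(\rho_0)\ge\tau$, so $\rho_0\ge n^{-1/2}$. Choose a dyadic $\rho\in[P\rho_0,2P\rho_0]$.

Consider a proof of type $*$. If it has more than $n^d$ leaves, we are done. Otherwise apply Lemma 3. By (1), $\gamma\theta>s$.

For $\varepsilon$ equivalence, the set in Lemma 3 then contains a bad pair. So all $\rho^{-d}\gtrsim\rho_*^{-d}$ centers have different leaves.

For $\delta$-Top-1 equivalence, at least $V(E(\rho_0))\rho^{-d}$ boxes of radius $\rho$ meet $\{|f|\le E(\rho_0)\}$. By (4), their centers satisfy $|f(x)|+t\lesssim E(\rho_0)+\rho$. Since $E(\rho)\ge P^2E(\rho_0)$ and $E(\rho)\ge\sqrt n\rho^2\ge P\rho$, we get $|f(x)|+t\le\theta$.

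If $f(x)\ge f'(x)$, the set in Lemma 3 contains the pair with
$$y=t,\qquad y-y'=f(x)-f'(x)+\gamma\theta>t,$$
which is bad. The case $f(x)<f'(x)$ is symmetric. So these centers have different leaves, and $N_*\gtrsim V(E(\rho_0))\rho_0^{-d}$. ∎

### A.5 Proofs of the Corollaries

*Corollary 2.* Since $E_\Delta=E$ on $[0,\eta]$, we have $\Gamma=1$ for $s\le E(\eta)$. For $s\ge E_\Delta(1)=\eta n^{L/2}$ we have $\rho_\Delta=1$, while $\rho_{\rm sep}$ increases and reaches $1$ at $s=n^{L/2}$.

In between, put $\psi(u)=\ln E(e^u)$ and $u_*=\ln\rho_*(s)$. Then
$$\psi(u_\Delta)-\psi(u_{\rm sep})=u_\Delta-\ln\eta.$$
The function $\psi$ is increasing and concave, being an iterate of $u\mapsto\frac12\ln n+u+\min(u,0)$. As $s$ grows, both $u_{\rm sep}$ and the right-hand side increase. By concavity, so does $u_\Delta-u_{\rm sep}$.

Item 1 is Theorem 1. The inequality in item 2 follows because $V\circ E$ is nondecreasing. If $t\ge1$, then (1) and (4) give $V(E(P\rho_*))=1$ whenever $P\rho_*\le1$. So $N_*\approx\rho_*(t)^{-d}$. ∎

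*Corollary 3.* For $\rho=n^{-1/2+2^{j-L-1}}$ we have $T^{L-j}(\rho)=1$. Hence $E_\Delta(\rho)\ge\eta E(\rho)=\eta n^{j/2}\ge\varepsilon$, and so $\rho_\Delta(\varepsilon)\le\rho$. Admissibility gives $\rho_{\rm sep}(\varepsilon)\ge n^{-1/2}$. Apply Theorem 1. ∎

*Corollary 1.* Suppose $f$ has a zero, and choose one, $x^*$, as a function of $f$ alone. Top-1 equivalence requires $f'(x^*)=0$. This has probability $0$, because the noise in the output bias has a density.

If $f$ has no zero, then $\min|f|$ equals $|\min f|$ or $|\max f|$. The output bias shifts both extrema, so each is within $1/\log n$ of zero with probability $O(1/\log n)$. Outside these events the query is admissible, and $V(s)=0$ for $s<1/\log n$. By (4), $V$ reaches $1$ at a polylogarithmic argument. Theorem 1 and (1) now give
$$N_*\approx\rho_{\rm sep}(1)^{-d}=n^{\frac d2(1-2^{-L})}.$$

This case has probability $\Omega(1)$. Indeed, condition on hidden layers that satisfy (F4) and have bias vectors of norm $O(\sqrt n)$. Then $f-b^{(L+1)}$ is a centered Gaussian process on $X$ with variance $O(1)$ and increments of standard deviation $O(\|x-\tilde x\|_2)$. By Dudley's bound [18], its maximum absolute value has expectation $O(1)$. With probability $\Omega(1)$, the independent value $|b^{(L+1)}|$ exceeds this maximum by $1$.

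Finally, let $\eta\le n^{-L/2}$ and let $t>0$ be fixed. Then $E_\Delta(1)\le1$, so (1) gives $\rho_\Delta(t)\approx1$ and $\rho_{\rm sep}(t)\approx\rho_{\rm sep}(1)$. Theorem 1 and (4) give the last claim. ∎

### A.6 Proofs for Sparse Remainders

*Lemma 4.* Fix $x\in Q$. In each layer put $w=z-a$ and $e=\mathrm{ReLU}(z)-Dz$. Define $w',e'$ in the same way, with the same $D$. Then
$$w^{(1)}=0,\qquad w^{(\ell+1)}=W^{(\ell+1)}\big(D^{(\ell)}w^{(\ell)}+e^{(\ell)}\big),\qquad f=a^{(L+1)}+\sum_{\ell=1}^L\langle g^{(\ell)},e^{(\ell)}\rangle,\tag{7}$$
and likewise for $f'$. We maintain $\|w\|_2,\|w'\|_2\le R$ and $\|w-w'\|_2\le R_\Delta$.

The function $\phi_i(\zeta)=\mathrm{ReLU}(\zeta)-D_{ii}\zeta$ is 1-Lipschitz and vanishes within distance $|z_i(x_0)|$ of $z_i(x_0)$. We have $e_i=\phi_i(z_i)$ and $e_i'=\phi_i(z_i')$.

If $|z_i(x_0)|>2s$, then $e_i\ne0$ forces $|w_i|>s$, and $e_i'\ne0$ forces $|w_i'|>s$. So $e$ and $e'$ are supported on a common set of at most $k$ indices. Moreover,
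$$|e_i|\le s+|w_i|,\qquad |e_i'|\le s+|w_i'|,\qquad |e_i-e_i'|\le q+|w_i-w_i'|.$$
Hence $\|e\|_2,\|e'\|_2\le F$ and $\|e-e'\|_2\le F_\Delta$. The $\ell_1$ norms are at most $\sqrt k$ times these bounds.

By (7), step 5 preserves the invariant. Step 4 bounds $|\langle g,e\rangle|$ and
$$|\langle g,e\rangle-\langle g',e'\rangle|=|\langle g,e-e'\rangle+\langle g-g',e'\rangle|.$$
Summing over the layers proves the lemma. ∎

*Theorem 2.* Fix a dyadic box of radius $\rho\ge n^{-1/2}$. First consider the run on $(f,f')$ when $\eta\le\rho$.

By (F4), $\omega=O(1)$ and $\omega_\Delta=O(\eta)$. Apply (F2) to the frozen NNs at the center and the corners of the box. Since $a(x_0)=z(x_0)$, this gives $s\approx\rho$ and $q\lesssim\eta$. By (F3) and induction over the layers,
$$k\lesssim n\rho,\qquad R,\,F\lesssim\rho\sqrt{n\rho},\qquad R_\Delta,\,F_\Delta\lesssim\eta\sqrt{n\rho}.$$

Each entry of $g^{(\ell)}$ is the inner product of the output weights with a column of $D^{(L)}W^{(L)}\cdots D^{(\ell+1)}W^{(\ell+1)}$. This column is independent of the output layer. By (F4), it has norm $O(1)$ and differs from its counterpart in $f'$ by $O(\eta)$. So (F1) gives $\|g\|_\infty\lesssim n^{-1/2}$ and $\|g-g'\|_\infty\lesssim\eta n^{-1/2}$. Therefore
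$$B\lesssim\sqrt n\rho^2=T(\rho),\qquad B_\Delta\lesssim\sqrt n\rho\eta=(\eta/\rho)\,T(\rho).$$
On the box, (F2) also gives $|a^{(L+1)}-f(x_0)|\lesssim\rho\le T(\rho)$ and $|a^{(L+1)}-a'^{(L+1)}|\lesssim\eta$.

The runs on $(f,f)$ and $(f',f')$ are the same computation without noise, since $f'$ is itself Gaussian with at most doubled variances. For every $\eta$, they enclose $f$ and $f'$ in intervals of length $\lesssim T(\rho)$. If $\eta>\rho$, these two intervals already imply $|y-y'|\lesssim\eta+T(\rho)$.

Thus, w.o.p., the verifier satisfies the conclusion of Lemma 2 for $*=\Delta$, with $T$ in place of $E$. The upper bound in Appendix A.4 uses only that conclusion, soundness, and the properties of $E$ listed with (1), all of which hold for $T$. This proves the theorem. ∎
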